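# Cuts Determine the Global Bandwidth of Spatio-Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-spectral graph neural networks add a global channel to local message passing, as do virtual nodes and linear attention. How large must this channel be for a given task? An obvious lower bound comes from cuts: every node set must receive whatever it cannot infer from its own neighborhood. We prove the converse for *arbitrary* node-level tasks. If distant features are independent, a single broadcast, only a constant factor longer than the worst cut requires, serves all nodes at once on planar, minor-free and doubling graphs. The number of hops grows by a constant factor. On general graphs both factors are $O(\log n)$, and the trade-off between them is tight up to the constant in its exponent and a logarithm. Dependent features cost an additive mutual information term, which cannot be removed. For linear targets we prove a real-valued version in operator norm, in which a local map plus a low-rank map matches every nonlinear network up to comparable factors. Finally, we show that the Coulomb filter on a $d$-dimensional grid needs $\Theta(n/p^d)$ global channels at $p$ hops, so the spatio-spectral splitting is optimal for it.

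## 1 Introduction

Message-passing graph neural networks (MPGNNs) are the standard models for molecules, meshes and relational data. After $p$ steps, however, a node has seen only its $p$-hop neighborhood, and deeper networks suffer from *over-squashing* (Alon & Yahav, 2021). Many architectures therefore add a global channel. The Spatio-Spectral GNNs (S²GNNs) of Geisler et al. (2024) use a few Laplacian eigenvectors for this purpose.

**How much global communication does a task need?** Geisler et al. prove that the sensitivity of an S²GNN need not decay with distance. They also point out that this does not measure long-range ability: one virtual node already has the property, yet fails on their clustering task. Their approximation theory treats targets built from graph convolutions and compares against polynomial filters. It leaves open which tasks can be solved with a small global channel at all, and whether some other channel could do much better.

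**We show that cuts answer this question.** Suppose that a node set $A$ pools everything its members see locally. The remaining uncertainty about its labels must arrive through the global channel. This bound looks weak, because the members of $A$ cannot actually pool their views, and one message must serve all sets $A$ together. Nevertheless, it is tight for every task after a modest increase in the number of hops (§3.1), in the spirit of a max-flow min-cut theorem. We also show which losses are unavoidable (§3.2) and treat worst-case inputs (§3.3).

**For linear targets, the optimal channel is spectral.** Singular values across cuts determine the number of real channels needed, and a low-rank linear layer attains this number (§3.4). For the Coulomb filter on meshes, and for all filters on cycles, Laplacian eigenvectors serve as the basis (§4).

## 2 Background

We consider a graph with node set $V$, $n=|V|\ge2$, and hop distance $\operatorname{dist}$. The set of nodes within distance $p$ of $A\subseteq V$ is $A^{+p}$. Hop counts are positive integers, and $\log$ has base 2. We write $L$ for the normalized Laplacian and $D$ for the degree matrix. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros.

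**Local–global networks.** A global layer *gathers* information from all nodes, *applies* a map to it, and *scatters* the result. In an S²GNN, the scattered object is an array of filtered Fourier coefficients. Consider $p$ message-passing steps interleaved with any number of global layers, and let $z(x)$ collect everything scattered on input $x$. By induction over the layers, the output at $v$ has the form
$$F_v(x)=\psi_v\big(x_{v^{+p}},\,z(x)\big).\tag{1}$$
We call any map (1) a *$p$-hop network*. The functions $\psi_v$ and $z$ are arbitrary and may depend on the graph, so all positional encodings are covered. Conversely, one global layer and $p$ message-passing steps compute (1), given node identifiers and unrestricted hidden layers. The resource we measure is the size of $z$.

**Decompositions.** A *$(c,r)$-decomposition at scale $p$* partitions $V$ into $c$ classes, and each class into clusters, such that

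- distinct clusters of one class are at distance greater than $3p$;
- $U^{+p}\subseteq v^{+r}$ for every cluster $U$ and every $v\in U$.

The following are available at every scale (Appendix A.1).

| Graphs | $c$ | $r$ |
|---|---|---|
| excluding a fixed minor (paths, trees, planar) | $3$ | $O(p)$ |
| bounded doubling dimension (grids, meshes) | $O(1)$ | $3p$ |
| all graphs, any integer $t\ge1$ | $\lceil n^{1/t}\ln n\rceil$ | $6tp$ |
| all graphs, $t=\lceil\log n\rceil$ | $O(\log n)$ | $O(p\log n)$ |

## 3 Method

Our constructions rest on a leave-one-out argument. Reveal the views and labels of a random subset of the nodes. The *total* uncertainty left at the other nodes is then bounded by that of a single cut. The revealed data may be far too long to send, so the remaining work is to compress it. Proofs are in Appendix A.

### 3.1 Cuts Are the Only Obstruction

A *task* consists of finite-valued features $X=(X_v)_{v\in V}$ with any joint law, and labels $Y_v=f_v(X)$ given by any functions. Its *global bandwidth* $b_p$ is the infimum of the expected length of $z(X)$ over all $p$-hop networks that output $Y$ with probability one. Here $z$ takes values in a prefix-free set of binary strings. Define the *cut entropy* and the *long-range feature dependence* by
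$$h_p=\max_{A\subseteq V}H\big(Y_A\mid X_{A^{+p}}\big),\qquad J_p=\max_{\operatorname{dist}(A,B)>p}I(X_A;X_B).$$
We have $J_p=0$ for independent features, and also for features computed from independent noise within radius $p/2$.

**Theorem 1.** *Every task satisfies $b_p\ge h_p$. If the graph has a $(c,r)$-decomposition at scale $p$, then*
$$b_r\le c\,(12h_p+4J_p+2).$$

For example, on a planar graph with independent features,
$$h_p\le b_p\qquad\text{and}\qquad b_{O(p)}\le36h_p+6.$$
Nothing here depends on the number of nodes, their degrees, the feature alphabet or the regularity of $f$. A task either has a cut that certifies over-squashing, or one short broadcast solves it exactly.

The theorem also covers approximate prediction under any loss. One applies it to every predictor of acceptable risk and minimizes both sides.

### 3.2 The Losses Are Necessary

**Theorem 2.**

*(a) There is $\gamma>0$ such that, for infinitely many $n$, some task with independent features on a 3-regular graph has $h_p\le2^{-\gamma p}n$ for all $p$, while $b_r\ge n/4$ for all $r\le\log n-4$.*

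*(b) For all $m\ge2$ and $r\ge p$, some task on a path with $O(mr)$ nodes has $h_p\le1$ and $J_p\le2m$, while $b_r\ge m-\log(6m)$.*

For $1\le t\le\log n-4$, take $p=\lfloor(\log n-4)/t\rfloor$ in (a). Then
$$b_{tp}=\Omega(n^{\gamma/t})\,(h_p+1).$$
So multiplying the hops by $\Theta(t)$ leaves a worst-case overhead of $n^{\Theta(1/t)}$, up to a logarithm. A polylogarithmic overhead requires $t=\Omega(\log n/\log\log n)$. Part (b) shows that the linear dependence on $J_p$ is needed, however many hops are added.

### 3.3 Worst-Case Inputs

Without a distribution, cuts still govern the bandwidth when local views are short. Let the inputs range over any finite set. Let $2^{K_p}$ be the largest number of label patterns $f_A(x)$ compatible with one value of $x_{A^{+p}}$, maximized over $A$. Suppose that $s$ bits describe one node's view $x_{v^{+p}}$ and its label.

**Proposition 3.** *In every $p$-hop network computing $f$, the message $z$ takes at least $2^{K_p}$ values. Some $p$-hop network computes $f$ on all inputs with a message of $O\big(K_p(s+\log n)\log n\big)$ bits.*

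This adapts sample compression from learning theory. The message lists $O(K_p\log n)$ landmark nodes with their views and labels. The task of Theorem 2(b) has $K_p\le1$ and $s=O(m)$, so the factor $s$ cannot be dropped. Theorem 1 has no such factor, although $s$ may grow exponentially with $p$.

### 3.4 Approximation Theory: Real-Valued Channels

Now let the target be a linear map $T$ between vector-valued node signals, such as a graph filter. Write $T_{AB}$ for its block from inputs on $B$ to outputs on $A$. We compare three quantities.

- $\mathcal E_{p,k}$ is the infimum of $\sup_{\|x\|=1}\|F(x)-Tx\|$ over networks (1) in which $z$ is continuous with values in $\mathbb R^k$.
- $\mathcal E^{\rm lin}_{p,k}$ is the infimum of $\|T-S-R\|$ over $R$ of rank at most $k$ and *$p$-local* $S$, meaning that $S_{uv}=0$ for $\operatorname{dist}(u,v)>p$.
- $\operatorname{cut}_{p,k}=\max_{\operatorname{dist}(A,B)>p}\sigma_{k+1}(T_{AB})$.

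**Theorem 4.** *For every $T$ and $k\ge0$ we have $\operatorname{cut}_{p,k}\le\mathcal E_{p,k}\le\mathcal E^{\rm lin}_{p,k}$. If the graph has a $(c,r)$-decomposition at scale $p$, then*
$$\mathcal E^{\rm lin}_{r,\,25ck}\le2008\sqrt c\;\operatorname{cut}_{p,k}.$$

The bound does not involve $\|T\|$ or the feature dimension, so it holds at every accuracy. The singular value decomposition of $R$ is a gather–apply–scatter layer that is narrow at all three stages. Hence nonlinear, data-dependent and repeated global layers improve on one linear global layer by at most the stated factors.

## 4 Consequences for Spectral Filters

Theorem 4 adapts the basis to the target. We now give two settings where the original S²GNN, a polynomial in $L$ plus a filter on Laplacian eigenvectors, is enough.

**Finding (I): the low-frequency band is optimal for the Coulomb filter.** The electrostatics example of Geisler et al. leads to the filter $1/\lambda$, that is, to the pseudoinverse $L^\dagger$. Write $\operatorname{vol}$ for the sum of degrees. Call a connected graph a *$C_0$-mesh* if, for all nodes $v$, real $\rho>0$ and functions $\varphi$,
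$$\operatorname{vol}(v^{+2\rho})\le C_0\operatorname{vol}(v^{+\rho}),\qquad \min_a\sum_{u\in v^{+\rho}}\deg(u)(\varphi_u-a)^2\le C_0\rho^2\!\!\sum_{\text{edges }uw\text{ in }v^{+2\rho}}\!\!(\varphi_u-\varphi_w)^2 .$$
Let $N(\rho)$ be the largest number of nodes at pairwise distance greater than $\rho$. Doubling gives $N(p)=O(N(8p))$. Implied constants depend only on $C_0$.

**Theorem 5.** *Let $T=L^\dagger$ on a $C_0$-mesh.*

*(a) If $\mathcal E_{p,k}<p^2/(2C_0)$, then $k\ge N(8p)-1$.*

*(b) For $0<\eta<1$, a polynomial of degree $O(p\log(2/\eta))$ plus a filter on at most $N(p)$ lowest eigenvectors has error at most $\eta p^2$.*

On a $d$-dimensional cubic grid, $N(p)=\Theta(n/p^d)$ for $p$ up to the side length. This is the balance familiar from Ewald summation. By (a), no network with a continuous channel improves on it.

**Finding (II): on cycles, S²GNNs compete with all networks for every filter.** This follows from an equivariant version of Theorem 4, in which the rank depends on the relative accuracy.

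**Theorem 6.** *Let $T$ commute with the graph's automorphisms, and let $\varepsilon>0$ satisfy $\varepsilon\ge\mathcal E_{p,k}$. Given a $(c,r)$-decomposition at scale $p$, there are an $r$-local $S$ and a matrix $R$, both commuting with all automorphisms, such that*
$$\operatorname{rank}R\le4ck\|T\|/\varepsilon,\qquad\|T-S-R\|\le(4\sqrt c+1)\varepsilon.$$
*For scalar signals on a cycle, $S$ is a polynomial in $L$ of degree at most $r$, and $R$ is a spectral filter.*

Here the retained frequencies depend on $T$ and need not be the lowest.

## 5 Related Work

**Over-squashing and global channels.** Topping et al. (2022) and Di Giovanni et al. (2023) study sensitivity between pairs of nodes, and Loukas (2020) derives lower bounds from distributed computing. Virtual nodes are analyzed by Cai et al. (2023) and Southern et al. (2025). Marcoccia (2026) counts the global states needed across one cut for a particular recall task. The lower bounds in Theorem 1 and Proposition 3 are of this standard kind; our contribution is the converse. Ravi (2026) studies deflated filters for the inverse Laplacian and lower-bounds the hops of purely local models. Theorem 5(b) is a classical deflation estimate (cf. Frank & Vuik, 2001), while Theorem 5(a) allows an arbitrary continuous global channel.

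**Broadcasting with side information.** Model (1) is Valiant's (1977) common-bits model and a form of computation broadcast. Sun & Jafar (2019) solve the linear two-receiver case, and Malak et al. (2026) give graph-theoretic bounds for nonlinear demands. We know of no earlier constant-factor cut-set theorem for arbitrary demands and arbitrarily many receivers. Our proof uses Han's (1978) inequality, random conditioning (Montanari, 2008; Raghavendra & Tan, 2012; Austin, 2020), and coding by sampling (Harsha et al., 2010). Proposition 3 uses the predictor of Haussler et al. (1994) and the minimax argument of Moran & Yehudayoff (2016). It parallels the disambiguation of partial concept classes by Alon et al. (2021).

**Local plus low-rank operators.** For $k=0$, Theorem 4 concerns the approximation of quasi-local operators by local ones (Špakula & Tikuisis, 2019). Ozawa (2023) shows that expanders obstruct such approximation, and Theorem 2(a) uses expansion in the same way. Musco et al. (2021) treat masked low-rank approximation by averaging over random rectangles, with an additive error proportional to the norm of the matrix. We use that averaging step, and remove the norm dependence by alternating it with a leave-one-out leverage argument (cf. Cohen et al., 2015). Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989).

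## 6 Discussion

Up to the stated losses, a local–global architecture overcomes over-squashing on a task exactly when its channel can carry the worst cut. The relevant quantity is joint over many nodes: an entropy for general tasks, and a singular value for linear ones. Pairwise sensitivity does not capture it. For the Coulomb interaction on meshes, the resulting limit is met by the design of Geisler et al. Appendix B lists what our results leave open.

# Appendix

## A Proofs

### A.1 Decompositions

**Excluded minors.** Distel (2023) and Liu (2023) prove that every proper minor-closed class has Assouad–Nagata dimension at most 2. That is, there is a constant $C$ such that, for each $\rho$, every graph in the class is covered by three families of sets of diameter at most $C\rho$, with distinct sets of one family at distance greater than $\rho$. Take $\rho=3p$ and remove overlaps.

**Doubling graphs.** Take the Voronoi cells of a maximal set of nodes at pairwise distance greater than $p$. They have radius at most $p$. Each center has $O(1)$ other centers within distance $5p$, so a greedy coloring needs $O(1)$ classes.

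**All graphs.** We use ball growing (Awerbuch, 1985). Let $\beta=n^{1/t}$, and let $W$ start as the set of nodes not yet in a class. Pick $v\in W$. Some $j\in\{0,\dots,t-1\}$ satisfies
$$|v^{+3p(j+1)}\cap W|\le\beta\,|v^{+3pj}\cap W|,$$
since otherwise $|W|>\beta^t=n$. Make $v^{+3pj}\cap W$ a cluster, delete $v^{+3p(j+1)}$ from $W$, and repeat until $W$ is empty.

The resulting clusters are more than $3p$ apart and have diameter at most $6p(t-1)$. They form a class containing at least a $1/\beta$ fraction of the unassigned nodes. After $\lceil\beta\ln n\rceil$ classes, no node remains.

### A.2 Proof of Theorem 1

For the lower bound, $Y_A$ is a function of $X_{A^{+p}}$ and $z$. Hence $H(Y_A\mid X_{A^{+p}})\le H(z)$, which is at most the expected length of $z$.

The upper bound follows from the next lemma. For a subset $A$ of a finite index set $\mathcal I$, write $\bar A=\mathcal I\setminus A$.

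**Lemma 7.** *Let $(X_u,Y_u)_{u\in\mathcal I}$ be finite-valued random variables with $H(Y_A\mid X_A)\le h$ and $I(X_A;X_{\bar A})\le J$ for all $A\subseteq\mathcal I$. There is a prefix-free message $z(X,Y)$ of expected length at most $12h+4J+2$ such that each $Y_u$ is almost surely a function of $(X_u,z)$.*

*Proof.* Put $W_A=(X_A,Y_A)$ and
$$\Delta(A)=\sum_{u\notin A}H(Y_u\mid X_u,W_A).$$

*Step 1: choose a cut.* Substituting $A'=A\cup\{u\}$ gives
$$\sum_A\Delta(A)=\sum_{A'}\sum_{u\in A'}H\big(Y_u\mid X_{A'},Y_{A'\setminus u}\big)\le\sum_{A'}H(Y_{A'}\mid X_{A'}).$$
The inequality is the chain rule, together with the fact that conditioning reduces entropy. So $\Delta$ has average at most $h$, and we can fix $A$ with
$$\Delta(A)+\Delta(\bar A)\le2h.\tag{2}$$
Moreover,
$$I(W_A;W_{\bar A})\le\big(H(X_A)+h\big)+\big(H(X_{\bar A})+h\big)-H(X_{\mathcal I})\le J+2h.\tag{3}$$

*Step 2: serve $\bar A$ without sending $W_A$.* A *seed* is a random table generated as follows. Draw $w$ from the law of $W_A$. Then, independently for every $u\in\bar A$ and every value $a$ of $X_u$, draw an entry $y_{u,a}$ from the law of $Y_u$ given $X_u=a$ and $W_A=w$. If this condition has probability zero, use any law.

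The seed *fits* $(x,y)$ if $y_{u,x_u}=y_u$ for all $u\in\bar A$. This happens with probability
$$q(x,y)=\sum_wP(w)\prod_{u\in\bar A}P(y_u\mid x_u,w).$$
Fix $(x,y)$ in the support, and let $\pi(w)=P(w\mid x_{\bar A},y_{\bar A})$. Restrict the sum to the support of $\pi$, where all terms are positive. Jensen's inequality gives
$$\log\frac1{q(x,y)}\le\mathbb E_{w\sim\pi}\Big[\log\frac{\pi(w)}{P(w)}+\sum_{u\in\bar A}\log\frac1{P(y_u\mid x_u,w)}\Big].$$
Averaging over $(X,Y)$ yields
$$\mathbb E\log(1/q)\le I(W_A;W_{\bar A})+\Delta(A).\tag{4}$$

Draw an infinite list of independent seeds, independently of $(X,Y)$, and let $i$ be the position of the first one that fits. Given $(x,y)$, this position has mean $1/q$. Thus $\mathbb E\log i\le\mathbb E\log(1/q)$. Every $u\in\bar A$ recovers its label by reading entry $(u,X_u)$ of seed $i$.

*Step 3: combine.* Exchanging $A$ and $\bar A$ gives a second list and a position $i'$ that serves $A$. By (2)–(4),
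$$\mathbb E[\log i+\log i']\le6h+2J.$$
Fix lists for which this bound holds, with the expectation now over $(X,Y)$ only. Both positions are then finite on the support, so finitely many seeds suffice. Send $i$ and $i'$ in the Elias gamma code, which is prefix-free and uses at most $2\log i+1$ bits for $i$. ∎

To prove the theorem, fix a class of the decomposition and let $\mathcal I$ be its set of clusters. Assign to cluster $U$ the pair $(X_{U^{+p}},Y_U)$. The sets $U^{+p}$ are at pairwise distance greater than $p$, so Lemma 7 applies with $h=h_p$ and $J=J_p$. Every $v\in U$ sees $X_{U^{+p}}$ within $r$ hops and can therefore decode $Y_U$. Concatenate the messages of the $c$ classes. The result is a function of $X$, because $Y$ is. ∎

### A.3 Proof of Theorem 2

**(a)** Take 3-regular expanders with $|A^{+1}|\ge(1+\kappa)|A|$ whenever $|A|\le n/2$, for a fixed $\kappa\in(0,1]$. Let the features be independent uniform bits, and let the labels be bits.

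Given $A$, put $B=V\setminus A^{+p}$. Every such task satisfies $H(Y_A\mid X_{A^{+p}})\le\min(|A|,|B|)$. The $\lfloor p/2\rfloor$-neighborhoods of $A$ and $B$ are disjoint, so one of them has at most $n/2$ nodes. Expansion gives
$$\min(|A|,|B|)\le\tfrac n2(1+\kappa)^{-\lfloor p/2\rfloor}\le2^{-\gamma p}n,\qquad\gamma=\tfrac12\log(1+\kappa).$$

Now choose $f:\{0,1\}^n\to\{0,1\}^n$ uniformly at random, and let $r=\lfloor\log n-4\rfloor$. Every $r$-ball has at most $3\cdot2^r\le n/4$ nodes. If the expected message length is at most $n/4$, then at least half of the inputs use a message of length at most $n/2$.

There are fewer than $2^{n/2+1}$ such messages. Restricted to them, there are at most $2^{n2^{3n/4+1}}$ tuples $(\psi_v)$. For a fixed tuple and input $x$, some short message produces $f(x)$ with probability at most $2^{1-n/2}$, independently over $x$. So a suitable network exists with probability at most
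$$2^{n2^{3n/4+1}}\cdot2^{2^n}\cdot2^{(1-n/2)2^{n-1}},$$
which tends to zero.

**(b)** Let $q=2^m$. Place $m$ terminals on a path, more than $2r$ apart, and name them by distinct elements $u\in\mathbb F_q$. All other nodes have constant features and labels. Draw $(\alpha,\beta)$ uniformly from $\mathbb F_q^2$ and set
$$X_u=\alpha+\beta u,\qquad Y_u=g(u,\alpha,\beta)\in\{0,1\}.$$
Any two terminals determine $(\alpha,\beta)$. Hence $Y$ is a function of $X$, with $h_p\le1$ and $K_p\le1$. Also $J_p\le H(X)=2m$.

Choose the values of $g$ independently and uniformly. A value of $z$ determines a table $(u,X_u)\mapsto Y_u$, and there are $2^{mq}$ tables. A fixed table is correct on each pair $(\alpha,\beta)$ with probability $1/q$, independently over pairs. The probability that some table is correct on $M=6mq$ pairs is at most
$$2^{mq}\binom{q^2}{M}q^{-M}\le2^{mq}(eq/M)^M\le2^{mq-M}<1.$$
For a $g$ avoiding this event, every value of $z$ has probability less than $6m/q$. So $H(z)\ge m-\log(6m)$. ∎

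### A.4 Proof of Proposition 3

The lower bound holds because $x_{A^{+p}}$ and $z$ determine $f_A(x)$.

Let $K=\lfloor K_p\rfloor$. Call two vectors *neighbors in direction $u$* if they differ exactly in coordinate $u$. A nonempty set in which every vector has neighbors in at least $j$ directions has at least $2^j$ elements. This follows by induction on $j$, splitting the set along a nonconstant coordinate.

Let $\mathcal Y(A,x)$ be the set of label patterns on $A$ compatible with $x_{A^{+p}}$. Each nonempty subset of it contains a vector with neighbors in at most $K$ directions within that subset. Removing such vectors one at a time orders $\mathcal Y(A,x)$ so that each vector has *later* neighbors in at most $K$ directions. Fix this order as a function of $A$ and $x_{A^{+p}}$.

Given a landmark set $A$ with its views and labels, node $v$ predicts as follows. If $v\in A$, it copies its label. Otherwise it uses the last pattern of $\mathcal Y(A\cup\{v\},x)$ that agrees with the labels on $A$. An error means that the true pattern has a later neighbor in direction $v$. So in any set $A'$, at most $K$ nodes $v$ err when given $A'\setminus\{v\}$.

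Fix $x$ and any distribution on nodes. By exchangeability, $3K$ independent landmarks lead to an error at a fresh random node with probability at most $K/(3K+1)<1/3$. By the minimax theorem, there is a distribution on landmark sets of size at most $3K$ under which *every* node errs with probability at most $1/3$.

Draw $\lfloor18\ln n\rfloor+1$ such sets independently. By Hoeffding's inequality and a union bound, with positive probability a strict majority is correct at every node. Broadcast such a list with its views and labels. ∎

### A.5 Proof of Theorem 4

Clearly $\mathcal E_{p,k}\le\mathcal E^{\rm lin}_{p,k}$.

**Lower bound.** Let $\operatorname{dist}(A,B)>p$ and $\sigma=\sigma_{k+1}(T_{AB})>0$. There is a $(k+1)$-dimensional space of signals supported on $B$ on which $\|(Tx)_A\|\ge\sigma\|x\|$. By the Borsuk–Ulam theorem, it contains a unit vector with $z(x)=z(-x)$. Both signals vanish on $A^{+p}$, so $F_A(x)=F_A(-x)$. Their targets differ on $A$ by at least $2\sigma$, so one of them has error at least $\sigma$.

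**Upper bound.** Consider matrices whose row blocks and column blocks are indexed by one set $\mathcal I$, with empty blocks allowed. Write $M[A]=M_{A\bar A}$. Define
$$e(M)=\sum_i\min\big(1,\sigma_i(M)^2\big)=\min_{M=M'+M''}\big(\operatorname{rank}M'+\|M''\|_F^2\big),$$
where the equality is the Eckart–Young theorem. By the second expression, $e(M)$ is at most the sum of $e$ over any partition of $M$ into submatrices.

The first lemma is the linear counterpart of Lemma 7.

**Lemma 8.** *If $e(M[A])\le K$ for all $A$, then $e(M-S)\le12K$ for some block-diagonal $S$.*

*Proof.* For $u\notin A$, let $A'=A\cup\{u\}$. Let $P$ and $Q$ be the rows of $M[A']$ indexed by $A$ and by $u$, respectively. Regress $Q$ on $P$:
$$G_u=Q(I+P^\top P)^{-1}P^\top,\qquad Z_u=Q-G_uP=Q(I+P^\top P)^{-1}.$$
The matrix $N_u=[\,G_u\ \ Z_u\,]$ satisfies $N_uN_u^\top=Q(I+P^\top P)^{-1}Q^\top$. By the Schur complement formula, the $(u,u)$ block of $(I+M[A']M[A']^\top)^{-1}$ is $(I+N_uN_u^\top)^{-1}$. Since $\min(1,a)\le2a/(1+a)$ for $a\ge0$,
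$$e(N_u)\le2\operatorname{tr}\Big(I-\big(I+M[A']M[A']^\top\big)^{-1}\Big)_{uu}.$$
For fixed $A'$, the right sides sum over $u\in A'$ to at most $2e(M[A'])\le2K$.

Put $\Delta(A)=\sum_{u\notin A}e(N_u)$. Averaging as in Lemma 7, we can fix $A$ with $\Delta(A)+\Delta(\bar A)\le4K$.

Insert a zero block in column $u$ of $Z_u$, and stack the $N_u$ for $u\in\bar A$ into a matrix $N$. Then $e(N)\le\Delta(A)$. Since $Q=G_uP+Z_u$, there is a block-diagonal $S_{\bar A}$ with
$$M_{\bar A\bar A}-S_{\bar A}=N\begin{bmatrix}M[A]\\ I\end{bmatrix}.$$
Split $N=N'+N''$ so as to attain $e(N)$. Split $M[A]=M'+M''$ with $\operatorname{rank}M'\le K$ and $\|M''\|\le1$. The right side becomes
$$N'\begin{bmatrix}M[A]\\ I\end{bmatrix}+N''\begin{bmatrix}M'\\ 0\end{bmatrix}+N''\begin{bmatrix}M''\\ I\end{bmatrix}.$$
The first two terms have total rank at most $\operatorname{rank}N'+K$. The last has squared Frobenius norm at most $2\|N''\|_F^2$. Hence
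$$e(M_{\bar A\bar A}-S_{\bar A})\le2\Delta(A)+K.$$
The same holds with $A$ and $\bar A$ exchanged. Adding the two off-diagonal blocks gives $e(M-S)\le8K+2K+2K$. ∎

Lemma 8 needs small Frobenius tails, whereas we only know that each tail singular value is small. We bridge this by alternating two steps. The first divides the error by $\rho$ and multiplies the rank by $O(\rho)$. The second multiplies the error by $O(\rho)$ and divides the excess rank by $\Omega(\rho^2)$. The different exponents produce a contraction.

**Lemma 9.** *If $\sigma_{k+1}(M[A])\le\varepsilon$ for all $A$, then the infimum of $\|M-S-R\|$ over block-diagonal $S$ and $R$ of rank at most $25k$ is at most $2008\varepsilon$.*

*Proof.* Suppose $M=S+R+E$ with $S$ block-diagonal, $\operatorname{rank}R\le25k$ and $\|E\|\le\tau$, where $\tau>0$. We construct such a splitting with error at most $\tau/2+1004\varepsilon$. Iterating from $S=R=0$ then proves the lemma.

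*Step 1: reduce the error.* Pad each $E[A]$ with zeros to full size. For uniformly random $A$,
$$E-\operatorname{blockdiag}(E)=4\,\mathbb E_A\,E[A].\tag{5}$$
The matrix $E[A]=M[A]-R[A]$ has at most $26k$ singular values above $\varepsilon$, each at most $\tau$. So the right side of (5) is a matrix of nuclear norm at most $104k\tau$ plus a matrix of norm at most $4\varepsilon$. The former has at most $104\cdot402k=41808k$ singular values above $\tau/402$. Moving these into $R$ gives
$$M=S_1+R_1+E_1,\qquad\operatorname{rank}R_1\le41833k,\qquad\|E_1\|\le\tau_1:=\tau/402+4\varepsilon,$$
with $S_1$ block-diagonal.

*Step 2: reduce the rank.* We have $R_1[A]=M[A]-E_1[A]$, so $\sigma_{k+1}(R_1[A])\le\tau_1+\varepsilon$. With $\theta=200(\tau_1+\varepsilon)$, the rank bound gives
$$e\big(R_1[A]/\theta\big)\le k+\frac{41833k}{200^2}\le2.05k.$$
By Lemma 8, there is a block-diagonal $S_2$ such that $R_1-S_2$ has at most $12\cdot2.05k\le25k$ singular values above $\theta$. Keeping only these leaves a total error of at most $\tau_1+\theta=\tau/2+1004\varepsilon$. ∎

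To prove the theorem, fix a class and let $M$ consist of the rows of $T$ in that class. Give cluster $U$ the row block $U$ and the column block $U^{+p}$. Add one index that has no rows and holds the remaining columns. In every $M[A]$, the rows and columns are at distance greater than $p$. So Lemma 9 applies with $\varepsilon=\operatorname{cut}_{p,k}$, and block-diagonal matrices are $r$-local.

Now stack the $c$ classes. The ranks sum to at most $25ck$. The squared norm of the stacked error is at most the sum of the squared norms of its parts. ∎

### A.6 Proof of Theorem 5

**(a)** Let $\mathsf C_p$ be the Chebyshev polynomial of degree $p$, and set
$$q(\lambda)=\frac{1-\mathsf C_p(1-\lambda)}{p^2\lambda}.$$
This polynomial has degree $p-1$. It satisfies $q(0)=1$ and $|\lambda q(\lambda)|\le2/p^2$ on $[0,2]$.

Choose $N(8p)$ centers at pairwise distance greater than $8p$. For each center $v$, define the signals
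$$\chi^v=q(L)D^{1/2}\mathbf 1_{v^{+3p}},\qquad x^v=L\chi^v.$$
Both vanish outside $v^{+4p}$, and these balls are disjoint. Since $LD^{1/2}\mathbf 1=0$ and $L^j$ is $j$-local, we have $\chi^v=D^{1/2}\mathbf 1$ and $x^v=0$ on $v^{+2p}$.

Let $A=\bigcup_vv^{+p}$ and $B=V\setminus A^{+p}$. Consider $\chi=\sum_v\alpha_v\chi^v$, subject to the single linear constraint $\chi\perp D^{1/2}\mathbf 1$. Then $x=L\chi$ is supported on $B$, and $L^\dagger x=\chi$. By doubling,
$$\|x\|^2\le\frac4{p^4}\sum_v\alpha_v^2\operatorname{vol}(v^{+3p})\le\frac{4C_0^2}{p^4}\sum_v\alpha_v^2\operatorname{vol}(v^{+p})=\frac{4C_0^2}{p^4}\big\|(L^\dagger x)_A\big\|^2.$$
The last equality also shows that $\alpha\mapsto x$ is injective. So $(L^\dagger)_{AB}$ has at least $N(8p)-1$ singular values of size at least $p^2/(2C_0)$. Apply the lower bound of Theorem 4.

**(b)** Choose $N(p)$ centers at pairwise distance greater than $p$. Their $p$-balls cover $V$. By doubling, their $2p$-balls have bounded overlap.

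If $\varphi$ has degree-weighted mean zero on each $p$-ball, summing the Poincaré inequalities gives
$$\sum_u\deg(u)\varphi_u^2\le C_1p^2\sum_{\text{edges }uw}(\varphi_u-\varphi_w)^2,$$
where $C_1\ge1$ depends only on $C_0$. By the min–max theorem, at most $N(p)$ eigenvalues of $L$ lie below $\mu=1/(C_1p^2)$.

Rescale $\mathsf C_m$ to the interval $[\mu,2]$ and normalize it to a polynomial $P_m$ with $P_m(0)=1$. Then $|P_m|\le2e^{-m\sqrt\mu}$ on $[\mu,2]$. So the polynomial $(1-P_m(\lambda))/\lambda$ differs from $1/\lambda$ there by at most $2e^{-m\sqrt\mu}/\mu$. This is at most $\eta p^2$ for some $m=O(p\log(2/\eta))$. The spectral filter corrects the error exactly at the eigenvalues below $\mu$. ∎

### A.7 Proof of Theorem 6

By Theorem 4, $\operatorname{cut}_{p,k}\le\varepsilon$. Apply identity (5) to the rows of $T$ in each class, with the blocks of Appendix A.5. Every cut has at most $k$ singular values above $\varepsilon$, each at most $\|T\|$. Stacking the classes gives
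$$T=S+Z+E,\qquad S\text{ is }r\text{-local},\qquad\|Z\|_*\le4ck\|T\|,\qquad\|E\|\le4\sqrt c\,\varepsilon.$$
Average this identity under conjugation by the automorphism group. This fixes $T$, preserves all three properties, and makes each term commute with the group.

Let $R$ be the part of $Z$ with singular values above $\varepsilon$. It is $Z$ times a spectral projector of $Z^\top Z$, so it also commutes with the group. Its rank is at most $\|Z\|_*/\varepsilon$, and $\|Z-R\|\le\varepsilon$.

On a cycle, the entries of a matrix commuting with all automorphisms depend only on distance. By induction on $j$, the indicator matrix of distance $j$ is a polynomial of degree $j$ in $L$. Hence $S$ is a polynomial in $L$ of degree at most $r$, and $R$ is a function of $L$. ∎

## B Limitations

Theorem 1 and Proposition 3 bound what is scattered. They do not bound the width or cost of computing $z$. Cut entropy cannot do so: testing whether two distant regions hold equal features has cut entropy at most one bit, but requires gathering many. Theorem 4 bounds both directions, for linear targets only.

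Except in Theorem 5(b) and the cycle case of Theorem 6, the local maps may be wide and node-dependent. All results concern representation on a fixed graph, and we make no claim about training or generalization.

We have not optimized the constants. We also do not know whether the factor $O(\log n)$ in the bandwidth on general graphs can be made constant while the number of hops grows only polylogarithmically.
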